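# Optimal Training Length for Massive MIMO Subspace Estimation from Closed-Loop and Fixed Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas and $m\ll M$ RF chains sees a user's channel only through $m$-dimensional projections. From these it must learn a $p$-dimensional beamformer that falls short of the best one by at most a fraction $\epsilon$ of the signal power. Haghighatshoar and Caire showed that $O(p\nu^2/\epsilon^2)$ snapshots suffice when $m\approx2\sqrt M$, where $\nu=1+1/\mathsf{snr}$.

We determine the minimax training length up to absolute constants, with no assumption on the angular power distribution. If each projection may depend on earlier observations and $p,m\le\epsilon^3M$, it is
$$\frac{1+p/m}{\epsilon^2}+\frac{p\nu}{m\epsilon}+\frac{p^2\nu^2}{mM\epsilon^2},$$
apart from an additive term independent of $\epsilon$ and of the SNR. This can be polynomially shorter than the training length of every open-loop scheme. We also find the optimal length for a fixed projection with $m\ge2\sqrt M$. An explicit antenna selection attains it, whereas coprime and nested arrays do not.

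## I. Introduction

Take a base station that serves single-antenna users with a uniform linear array of $M$ elements. Two-stage precoding [2] requires, for each user, a low-dimensional subspace holding most of the channel power. In a hybrid receiver an analog network reduces the $M$ antenna signals to $m$ outputs before sampling, and the subspace has to be learned from these outputs.

Haghighatshoar and Caire [1] studied this problem for a coprime selection of about $2\sqrt M$ antennas, assumed to cover all lags. Let $\eta_p$ be the fraction of signal power captured by the best $p$-dimensional beamformer, and let $\Gamma_p$ be the efficiency of the estimated beamformer relative to the best one. Their main result [1, Theorem 1] states that, after $T$ snapshots,
$$\mathbb E[\Gamma_p]\ge1-\frac{2\sqrt{2p}\,\nu}{\eta_p\sqrt T},\qquad \nu=1+\frac1{\mathsf{snr}}.\tag{1}$$
Thus $8p\nu^2/\epsilon^2$ snapshots bring the mean lost power $\eta_p(1-\mathbb E\Gamma_p)$ down to $\epsilon$. We ask how many snapshots are really needed.

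### A. Contribution

Put
$$\kappa=\frac{p\nu}{m},\qquad \ell=1+\log\frac Mp.$$
Up to absolute constants, and in the ranges stated in Sections III and V, the answer is as follows.

| Projections | Training length | Status |
|---|---|---|
| Fixed, $m\approx2\sqrt M$ [1] | $p\nu^2/\epsilon^2$ | sufficient |
| Best fixed, $m\ge2\sqrt M$ | $\frac{1+\kappa^2\ell}{\epsilon^2}+\frac{\kappa\ell}{\epsilon}$ | necessary and sufficient |
| Open loop | $\frac{1+\kappa}{\epsilon^2}+\frac{\kappa\ell}{\epsilon}+\frac{m\kappa^2\ell}{M\epsilon^2}$ | necessary |
| Closed loop, $m\ge1$ | $\frac{1+p/m}{\epsilon^2}+\frac{\kappa}{\epsilon}+\frac{m\kappa^2}{M\epsilon^2}$ | necessary, and sufficient after adding $(1+p/m)\ell^4$ |

The second row improves (1) with the same kind of hardware and the same number of antennas. The last row shows that feedback removes the SNR from the first term and the logarithm from the other two.

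**Notation.** We write $[k]=\{0,\dots,k-1\}$, $e(x)=\exp(2\pi\mathrm ix)$, $\hat u(\theta)=\sum_du(d)e(-d\theta)$ and $\langle A,B\rangle=\mathrm{Tr}(AB^H)$. The $L\times L$ matrix with entries $h_{i-j}$ is $\mathcal T_L(h)$. The Ky Fan norm $\|\cdot\|_{(p)}$ is the sum of the $p$ largest singular values of a matrix, or of the $p$ largest moduli of a vector (all of them if there are fewer). It does not increase on passing to a submatrix, and $|\langle A,P\rangle|\le\|A\|_{(p)}$ for every rank-$p$ orthogonal projector $P$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. Related Work

Earlier results fall into four groups. To our knowledge, none of them gives the minimax captured power in the model of [1].

### A. Toeplitz Covariance Estimation

Qiao and Pal [3] gave finite-sample bounds for sparse rulers. Eldar, Li, Musco and Musco [4] obtained relative operator-norm error $\epsilon$ from $\Theta(\sqrt M)$ antennas and $\tilde O(\min\{k^2,M\}/\epsilon^2)$ snapshots at rank $k$. Frobenius-norm guarantees for nearly low-rank matrices appear in [5], [6]. Cheng and Chen [7] proved minimax operator-norm bounds near white noise. We make no rank assumption and work in the Ky Fan norm, which controls captured power directly.

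### B. Sparse Recovery and Time-Varying Projections

For finite random dictionaries with $k$ active atoms, snapshot counts of order $(k/m)^2$ times logarithms were established in [8], [9]. These are the closest antecedents of our term $\kappa^2\ell$. Random time-varying projections are analyzed in [10], [11], and multi-armed beams are used for beam alignment in [12].

### C. Adaptive Sensing

Our screening step follows distilled sensing [13], adaptive bisection [14] and hierarchical beam search [15]. That feedback can remove a logarithm of the dimension is known from [13], [14] and from multiple-arm identification [16]. Part of our closed-loop converse uses the change of measure of [17]. Unlike those sparse and bandit models, ours has no known eigenbasis. We handle this with a dictionary of beams whose powers determine the covariance through signed coefficients, and with a randomized verification step.

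### D. Difference Sets

Our array is built from the sets of Singer [18] and Wichmann [19]. Combining a Singer set with a short ruler goes back to Rédei and Rényi and to Leech [20]. Leeper [21] exploited the low sidelobes of difference sets.

## III. Channel Model and Problem Statement

For a normalized direction $\theta\in[0,1)$, let $a(\theta)=(e(k\theta))_{k\in[M]}$. The angular power distribution $\gamma$ is an arbitrary probability measure, and
$$S=\int a(\theta)a(\theta)^Hd\gamma(\theta),\qquad \Sigma=S+\sigma^2I,\qquad\sigma^2=1/\mathsf{snr}>0 .$$
The snapshots $y(t)\sim\mathcal{CN}(0,\Sigma)$, $t\in[T]$, are independent. The receiver observes $B_ty(t)$ with $B_t\in\mathbb C^{m\times M}$. A scheme is

- *fixed* if all $B_t$ equal one deterministic matrix, as in [1];
- *open-loop* if the $B_t$ are chosen, possibly at random, independently of the snapshots;
- *closed-loop* if $B_t$ may also depend on earlier observations.

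The output is a rank-$p$ orthogonal projector $\tilde P$. If $P^*$ maximizes $\langle S,P\rangle$ over such projectors, the loss is
$$\mathcal L=\langle S,P^*-\tilde P\rangle/M=\eta_p(1-\Gamma_p).$$
Let $T_{\rm fix}$, $T_{\rm ol}$ and $T_{\rm cl}$ be the least $T$ for which a scheme of the respective kind has $\sup_\gamma\mathbb E\mathcal L\le\epsilon$. Throughout, $M$ exceeds an absolute constant, $p\le M/4$, $m\le M/\log^3M$ and $0<\epsilon\le1/20$.

## IV. Proposed Algorithms for Subspace Estimation

### A. Corner Decomposition

Lags close to $M$ are visible only between the two ends of the array, so we treat them scale by scale. Fix $\beta\in(0,1/8]$ and $L_{\min}\in[8,M]$. Put $L_0=M$ and $L_{s+1}=2\lceil\beta L_s\rceil$, and stop at the first index $s_*$ with $L_{s_*}<L_{\min}$. Then $L_{s+1}\le L_s/2$ for $s<s_*$. We call $L_0,\dots,L_{s_*-1}$ the *levels*. At level $L$ we write $y^-_i=y_i$ and $y^+_i=y_{M-L+i}$ for $i\in[L]$.

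For $s\ge1$, let $Q_s$ be the lower-left square of side $L_s/2$ in an $M\times M$ matrix. Given one sequence $h^L$ per level, fill such a matrix as follows.

- Outside $Q_1$ and its transpose, entry $(i,j)$ is $h^M_{i-j}$.
- On $Q_s\setminus Q_{s+1}$, entry $(i,j)$ is $h^{L_s}_{i-j-M+L_s}$, and entry $(j,i)$ is its conjugate.
- On $Q_{s_*}$ and its transpose, the *final corners*, all entries are zero.

Let $\mathcal G(h)$ be the Hermitian part of the result.

**Proposition 1.** *We have $\|\mathcal G(h)\|_{(p)}\le4\sum_L\|\mathcal T_L(h^L)\|_{(p)}$. If $\mathcal T_M(g)$ is Hermitian and $h^L_k=g_{M-L+k}$ for all levels and all $|k|\le(1-\beta)L$, then $\mathcal G(h)=\mathcal T_M(g)$ outside the final corners.*

*Proof.* Each level contributes a signed sum of at most four submatrices of $\mathcal T_L(h^L)$ or its adjoint. For the second claim, entries of $Q_s$ have $i-j>M-L_s$, and entries outside $Q_{s+1}$ have $i-j<M-\beta L_s$. Hence only indices $|k|\le(1-\beta)L$ are used. ∎

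### B. Algorithm 1: Folded Singer Array (FSA)

We use two classical facts.

- For each integer $n\ge0$ and $J=12n^2+14n+3$, some set $\mathcal R$ of $6n+3\le\sqrt{3J}$ integers in $[0,J]$ has every integer in $[-J,J]$ as a difference [19].
- For each prime $q$ and $N=q^2+q+1$, some set of $q+1$ residues modulo $N$ has every nonzero residue as a difference exactly once [18].

Fix one such $J\ge10^5$, and marks $\rho_j,\rho_j'\in\mathcal R$ with $\rho_j-\rho'_j=j$ for $|j|\le J$. Put $\beta=5/J$ and $\lambda=\max\{1,\lfloor m^2/(16M)\rfloor\}$. At level $L$, let $q$ be the largest prime with $(J+2)N\le\lambda(L-1)$. By the prime number theorem, we can choose a constant $L_{\min}\ge J$ such that $(J+3)N\ge\lambda L$ at every level.

Let $D\subset\mathbb Z$ be the $N$-periodic Singer set, and let $b=\lceil N/20\rceil$. By averaging, we may translate $D$ so that $|D\cap[b-1]|\le(q+1)/20$. Define
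$$\chi=b^{-1}1_{[N]}*1_{[b]},\qquad u=\chi1_D .$$
Then $u$ is supported on at most $1.05(q+1)$ points of $[2N]$, and $\sum_ju(d+jN)=1_D(d)$.

For $\rho\in\mathcal R$ and $r\in[\lambda]$, fold these points onto the antennas $\pi(d)=\lfloor(d+\rho N+r)/\lambda\rfloor\in[L]$, and set
$$X^\pm_{\rho,r}(\theta)=\frac1{\sqrt\lambda}\sum_du(d)\,y^\pm_{\pi(d)}\,e(-\pi(d)\theta),\qquad Z(\theta)=\frac1\lambda\sum_{r\in[\lambda]}\sum_{|j|\le J}X^+_{\rho_j,r}(\theta)\overline{X^-_{\rho'_j,r}(\theta)}.$$
Write the average of $Z(\theta)$ over the snapshots as $\sum_kz_ke(-k\theta)$. Each $z_k$ is a nonnegative combination of sample covariances at lag $M-L+k$. Call its total weight $\omega_k$. Put $h^L_k=z_k/\omega_k$ for $|k|\le(1-\beta)L$, and $h^L_k=z_k$ otherwise.

Let $\tilde\Sigma$ be $\mathcal G(h)$ with sample covariances inserted in the final corners. FSA returns the projector onto the $p$ leading eigenvectors of $\tilde\Sigma$.

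**Proposition 2.** *If $m\ge2\sqrt M$, FSA reads at most $m$ antennas. At each level:*

*(i) $\omega_k\ge1$ for $|k|\le(1-\beta)L$, and the sum of $\omega_k-1$ over these $k$ is at most $Cq/\lambda$;*

*(ii) there is a function $v_1\ge0$ with $\int_0^1v_1\le4$ such that, for all $\rho$ and $\theta$,*
$$\frac1\lambda\sum_r\mathbb E|X^\pm_{\rho,r}(\theta)|^2\le v_1(\theta)+v_0,\qquad v_0=40\nu(1+q/\lambda).$$

*Proof.* See Appendix C-A. ∎

### C. A Dictionary of Beams

Now take $\beta=1/8$ and $L_{\min}=\epsilon M$, assuming $\epsilon M\ge8$. At level $L$ put $b=\lfloor L/8\rfloor$ and $\mu_L^2=(L/M)^{3/4}/(240L^2)$. For $A\subseteq[L]$, let $Y^\pm_A(j)=\sum_{k\in A}y^\pm_ke(-kj/(2L))$. The *beams* are
$$U_\alpha=\mu_L\big(Y^+_A(j)+\mathrm i^rY^-_{A'}(j)\big).$$
The index $\alpha$ consists of a level $L$, integers $j\in[2L]$ and $r\in[4]$, and one of the three pairs $(A,A')=([L],[b]),\ ([b],[L]),\ ([b],[b])$. Beams that vanish identically are dropped. At most $48M$ remain.

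Write $\mathbb E|U_\alpha|^2=v_\alpha=w_\alpha+\varsigma_\alpha$, where $w_\alpha$ is the signal part and $\varsigma_\alpha>0$ is the known noise part. For a real vector $x=(x_\alpha)$ define
$$h^L_k(x)=\frac1{8Lb\mu_L^2}\sum_{\alpha\text{ at level }L}\pm\,\mathrm i^rx_\alpha\,e\Big(\frac{kj}{2L}\Big),\qquad\mathcal A(x)=\frac{\mathcal G(h(x))}M,$$
with the minus sign for the third pair. For a rank-$p$ projector $P$, define real coefficients $c_\alpha(P)$ by $\langle\mathcal A(x),P\rangle=\sum_\alpha c_\alpha(P)x_\alpha$.

**Proposition 3.** *With $\bar\varsigma=\nu\epsilon^{-1/4}/M$, we have*
$$\sum_\alpha w_\alpha\le1,\qquad\sum_\alpha\varsigma_\alpha\le\nu,\qquad\sum_\alpha\varsigma_\alpha^2\le C\nu^2/M,\qquad\varsigma_\alpha\le\bar\varsigma.$$
*Moreover, $\|\mathcal A(w)-S/M\|_{(p)}\le\epsilon$, and there is an absolute constant $C_1$ such that, for all $P$ and $x$,*
$$\sum_\alpha|c_\alpha(P)||x_\alpha|\le C_1\|x\|_{(p)}.\tag{2}$$
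*In particular, $|c_\alpha(P)|\le C_1$ and $\sum_\alpha|c_\alpha(P)|\le C_1p$.*

*Proof.* See Appendix C-B. ∎

### D. Algorithm 2: Screen, Refine, Verify (SRV)

For a set $\mathcal B$ of beams, let $w(\mathcal B)$ and $\varsigma(\mathcal B)$ be the sums over $\mathcal B$. A *probe* of $\mathcal B$ is $|\sum_{\alpha\in\mathcal B}\zeta_\alpha U_\alpha|^2$, where the $\zeta_\alpha$ are fresh independent uniform phases. It occupies one RF chain for one snapshot. A batch of jobs, in which job $i$ needs $n_i$ probes in distinct snapshots, takes at most
$$\max_in_i+\frac1m\sum_in_i\tag{3}$$
snapshots: list the probes job by job and fill the chains one after another. Every batch below uses fresh snapshots.

Given a threshold $\tau$, the *weight* of $\mathcal B$ is $1+\varsigma(\mathcal B)^2/\tau^2$. A *vote* on $\mathcal B$ averages $\lceil 2^{12}\cdot\text{weight}\rceil$ probes. It is positive if the average is at least $\varsigma(\mathcal B)+3\tau/4$.

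**Step 1 (screen).** For each $\tau=2^k\epsilon/p\le1/p$, $k\ge0$, make the following independent run.

1. Divide the beams into at most $p$ parts of size at most $49M/p$. Within each part, make every beam with $\varsigma_\alpha\ge\tau$ a singleton. Pack the other beams greedily into sets with $\tau\le\varsigma(\mathcal B)\le2\tau$, with at most one lighter set left over per part.
2. In stages $i=1,\dots,I$, where $I=1+\lceil\log_2(49M/p)\rceil$, take $2i-1$ votes on each current set, as one job. Discard the sets without a positive majority, and halve the surviving non-singletons.
3. Return the surviving beams. Return nothing if more than $70/\tau$ survive, or if the run would exceed
$$\Delta(\tau)=C\Big[\frac\nu{m\tau}+\frac{\nu^2}{mM\tau^2}+\ell^2\Big(1+\frac1{m\tau}\Big)\Big(1+\frac{\bar\varsigma^2}{\tau^2}\Big)\Big]\tag{4}$$
snapshots, in which case it is stopped.

Let $\mathcal F_0$ be the union of the returned sets.

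**Step 2 (refine).** Put $n_0=\lceil1/\epsilon+p^2\bar\varsigma^2/\epsilon^3\rceil$ and $V=1+|\mathcal F_0|\bar\varsigma$. For each $\alpha\in\mathcal F_0$, let $\check v_\alpha$ be the mean of three probes of $\{\alpha\}$. Then take
$$n_\alpha=n_0+\Big\lceil\epsilon^{-2}\min\Big\{1,\frac{pV\check v_\alpha}{\sum_{\alpha'\in\mathcal F_0}\check v_{\alpha'}}\Big\}\Big\rceil$$
new probes, and let $\tilde w_\alpha$ be their mean minus $\varsigma_\alpha$.

**Step 3 (verify).** A candidate subspace may look good only because it depends on beams that screening missed. We therefore measure the beams on which it depends. For $k\in[R]$, where $R=\lceil1/\epsilon\rceil$:

1. Let $P_k$ project onto the $p$ leading eigenvectors of $\mathcal A(\tilde w1_{\mathcal F_k})$.
2. Make $p$ independent draws. Each yields $\alpha$ with probability $|c_\alpha(P_k)|/(C_1p)$, and nothing with the remaining probability.
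3. Add the drawn beams to $\mathcal F_k$ to form $\mathcal F_{k+1}$. For each new beam, compute $\tilde w_\alpha$ from $n_0$ probes.

SRV returns $P_k$ for a uniformly random $k\in[R]$.

## V. Performance Analysis and Discussion

We begin with the setting of [1].

**Theorem 1.** *Let $m\ge2\sqrt M$. For every $\gamma$, $\mathsf{snr}$ and $T$, FSA satisfies*
$$\mathbb E[\Gamma_p]\ge1-\frac C{\eta_p}\Big(\frac1{\sqrt T}+\kappa\sqrt{\frac\ell T}+\frac{\kappa\ell}T\Big).$$
*Consequently $T_{\rm fix}\le C\Psi_{\rm fix}$, where*
$$\Psi_{\rm fix}=\frac{1+\kappa^2\ell}{\epsilon^2}+\frac{\kappa\ell}\epsilon.$$

*Proof.* See Appendix B-A. ∎

The closed-loop result holds even for a single RF chain.

**Theorem 2.** *Let $p,m\le\epsilon^3M$. Then $T_{\rm cl}\le C\Psi_{\rm cl}+C(1+p/m)\ell^4$, where*
$$\Psi_{\rm cl}=\frac{1+p/m}{\epsilon^2}+\frac\kappa\epsilon+\frac{m\kappa^2}{M\epsilon^2}.$$
*The bound is achieved by SRV, run with accuracy parameter $c\epsilon$.*

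*Proof.* See Appendix B-B. ∎

Both results have matching converses.

**Theorem 3.** *(i) $T_{\rm fix}\ge c\Psi_{\rm fix}$ and $T_{\rm cl}\ge c\Psi_{\rm cl}$.*

*(ii) $T_{\rm ol}\ge c\big(\frac{1+\kappa}{\epsilon^2}+\frac{\kappa\ell}\epsilon+\frac{m\kappa^2\ell}{M\epsilon^2}\big)$.*

*(iii) Let $n=\lceil\sqrt{2p}\rceil$. At every SNR, any estimator with $\sup_\gamma\mathbb E\mathcal L\le\epsilon$ needs $T\ge cp/\epsilon^2$ on either of these arrays:*

- *the coprime array of multiples of $q_1$ or $q_2$ in $[M]$, where $M=q_1q_2$, $\gcd(q_1,q_2)=1$ and $q_1,q_2\ge n$;*
- *the nested array [22] $[q]\cup\{iq+q-1:i\in[q]\}$, where $M=q^2$ and $q\ge n$.*

*Proof.* See Appendix B-C. ∎

**Remark 1.** At $m=2\sqrt M$, the term $\kappa^2\ell$ equals $p\nu^2$ times $p\ell/(4M)$. This factor is at most $1/4$ and tends to zero with $p/M$. At bounded $\nu$ and $p\le\sqrt M/\log M$, FSA needs $O(1/\epsilon^2)$ snapshots, while the arrays in Theorem 3(iii) need $\Omega(p/\epsilon^2)$. The factor $p$ in (1) is therefore a property of the array geometry. ◊

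**Remark 2.** Take $m=2\sqrt M$, $p=\sqrt M$ and $\nu=1/\epsilon=M^{1/8}$. Bound (1) asks for order $M$ snapshots. We obtain
$$T_{\rm fix}=\Theta(M^{1/2}\log M),\qquad T_{\rm ol}=\Omega(M^{3/8}),\qquad T_{\rm cl}=\Theta(M^{1/4}).$$
In closed loop, only the search for strong beams is done without the full array gain, and its cost here is proportional to $1/\epsilon$. ◊

**Remark 3.** The additive term in Theorem 2 is absorbed when $\epsilon\le\ell^{-2}$, and also at sufficiently low SNR. We do not claim that it is necessary. SRV uses the signal and noise powers and general complex combining weights, whereas FSA needs none of these. Our constants are large, so the results concern scaling laws and assert no numerical gain for small arrays. ◊

## VI. Conclusion

We found the order of the training length needed to learn a near-optimal beamformer from fixed and from closed-loop projections. A better choice of antennas already improves the guarantee of [1] by a polynomial factor. Feedback gives a further polynomial gain that no open-loop design can match. The exact closed-loop length remains open when $\epsilon^3M<\max\{p,m\}$, and when the additive term of Theorem 2 dominates.

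## Appendix A: Facts on Complex Gaussian Variables

**(G1)** For centered, jointly circular Gaussian $X,X'$, we have $\mathrm{Var}(X\bar X')=\mathbb E|X|^2\,\mathbb E|X'|^2$. Since $|X\bar X'|\le|X|^2+|X'|^2$, the sub-exponential norm of $X\bar X'$ is at most $C(\mathbb E|X|^2+\mathbb E|X'|^2)$.

**(G2)** Let $W$ be the centered mean of $T$ i.i.d. complex variables with sub-exponential norm $O(1)$. Bernstein's inequality [23, Theorem 2.8.1] gives $\mathbb P\{|W|>C(\sqrt{x/T}+x/T)\}\le4\exp(-x)$ for $x\ge0$. Put $\vartheta=C(\sqrt{\ell/T}+\ell/T)$. Integrating the tail gives
$$\mathbb E|W|\le\frac C{\sqrt T},\qquad\mathbb E(|W|-\vartheta)_+\le\frac{Cp}{M\sqrt T}.$$

**(G3)** Let $K\succ0$ and $\xi=v^HK^{-1}v$. The two Kullback–Leibler divergences between $\mathcal{CN}(0,K+vv^H)$ and $\mathcal{CN}(0,K)$ are $\xi-\log(1+\xi)$ and $\log(1+\xi)-\xi/(1+\xi)$. Both are at most $\phi(\xi):=\min\{\xi,\xi^2\}$.

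## Appendix B: Analysis and Proof Techniques

### A. Proof of Theorem 1

Since $\tilde P$ is optimal for $\tilde\Sigma$ and $\Sigma-S=\sigma^2I$,
$$M\mathcal L\le\langle\Sigma-\tilde\Sigma,P^*-\tilde P\rangle\le2\|\tilde\Sigma-\Sigma\|_{(p)}.$$
For $|k|\le(1-\beta)L$, the number $h^L_k$ is a convex combination of sample covariances at lag $M-L+k$. It is therefore unbiased, with standard deviation at most $\nu/\sqrt T$ by (G1). The final corners have bounded size, so Proposition 1 gives
$$M\,\mathbb E\mathcal L\le8\sum_L\mathbb E\|\mathcal T_L(h^L-\mathbb Eh^L)\|_{(p)}+C\nu/\sqrt T.\tag{5}$$

Fix a level. A single diagonal of ones has Ky Fan norm at most $p$. By Proposition 2(i), replacing $h^L$ by $z$ changes the summand in (5) by at most $Cpv_0/\sqrt T$.

Let $H(\theta)=\sum_k(z_k-\mathbb Ez_k)e(-k\theta)$. Then $\mathcal T_L(z-\mathbb Ez)=\int_0^1H\,a_La_L^H\,d\theta$, where $a_L$ consists of the first $L$ entries of $a$. Split $H$ into a part of modulus at most $v_0\vartheta$ and a part of modulus $(|H|-v_0\vartheta)_+$. Bounding the first integral in operator norm and the second in nuclear norm yields
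$$\|\mathcal T_L(z-\mathbb Ez)\|_{(p)}\le pv_0\vartheta+L\int_0^1(|H|-v_0\vartheta)_+\,d\theta .$$
By (G1) and Proposition 2(ii), (G2) applies to $W=H/(v_1+v_0)$ at each $\theta$. Also,
$$(|H|-v_0\vartheta)_+\le v_1|W|+v_0(|W|-\vartheta)_+.$$
The summand in (5) is therefore at most $C(L/\sqrt T+pv_0\vartheta)$.

Finally, $\sum_LL\le2M$. Since $q\le\sqrt{\lambda L}$ and $\lambda\ge m^2/(32M)$,
$$\sum_Lv_0\le C\nu\big(\log M+\sqrt{M/\lambda}\big)\le C\nu M/m .$$
Thus $\mathbb E\mathcal L\le C(1/\sqrt T+\kappa\vartheta)$. ∎

### B. Proof of Theorem 2

We show that SRV has $\mathbb E\mathcal L\le C\epsilon$ within the stated number of snapshots. Rescaling $\epsilon$ then proves the theorem. Indeed, the hypothesis $p,m\le\epsilon^3M$ is used only to ensure $\epsilon M\ge8$ and to count snapshots, and a constant factor in it is harmless.

**Proposition 4.** *We have $|\mathcal F_0|\le140p/\epsilon$, and for every $\alpha$,*
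$$w_\alpha\,\mathbb P\{\alpha\notin\mathcal F_0\}\le\epsilon(w_\alpha+1/p).\tag{6}$$

*Proof.* The size bound follows by summing $70/\tau$. Now consider one run without its two limits.

A probe of $\mathcal B$ has mean $w(\mathcal B)+\varsigma(\mathcal B)$. Its second moment is at most $2\,\mathbb E(\sum_{\mathcal B}|U_\alpha|^2)^2\le4(w(\mathcal B)+\varsigma(\mathcal B))^2$. The average in a vote thus has variance at most $2^{-9}\max\{w(\mathcal B),\tau\}^2$.

Call a vote wrong if it is negative although $w(\mathcal B)\ge\tau$, or positive although $w(\mathcal B)\le\tau/2$. By Chebyshev's inequality this has probability at most $1/32$. The votes of one job are independent, so the majority at stage $i$ is wrong with probability at most $4^i32^{-i}=8^{-i}$. We need no independence between jobs.

Every set has weight at most $\bar W=5+\bar\varsigma^2/\tau^2$. Let $W_i$ be the expected total weight tested at stage $i$. There are at most $p+\nu/\tau\le2\nu/\tau$ initial sets, so Proposition 3 gives
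$$W_1\le C\big(\nu/\tau+\nu^2/(M\tau^2)\big).$$
At each stage at most $2/\tau$ sets have $w(\mathcal B)>\tau/2$, and halving at most doubles the total weight. Hence $W_{i+1}\le W_i/4+4\bar W/\tau$, and so
$$W_i\le4^{1-i}W_1+6\bar W/\tau .$$
By (3), the expected duration is at most $C\sum_{i\le I}i(\bar W+W_i/m)$. Since $I\le C\ell$, this is at most $\Delta(\tau)/10$ for a suitable constant in (4).

At stage $I$ all sets are singletons. The same recursion with unit weights bounds their expected number by $4^{1-I}48M+6/\tau\le7/\tau$. By Markov's inequality, each of the two limits is exceeded with probability at most $1/10$.

A beam with $w_\alpha\ge\tau$ is therefore missed by the run with probability at most $\sum_i8^{-i}+1/5<1/2$. If exactly $n$ thresholds are at most $w_\alpha$, then $2^n\epsilon/p>\min\{w_\alpha,1/p\}$. The runs are independent, so $\mathbb P\{\alpha\notin\mathcal F_0\}\le2^{-n}$. This gives (6). ∎

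**Proposition 5.** *The vector $d=(\tilde w-w)1_{\mathcal F_R}$ satisfies $\mathbb E\|d\|_{(p)}\le C\epsilon$.*

*Proof.* Probes of $\{\alpha\}$ are exponential with mean $v_\alpha$. Given the past, an estimate from $n$ new probes thus has mean squared error $v_\alpha^2/n$.

Condition on $\mathcal F_0$. Then $\mathbb E\check v_\alpha^{-2}=9/(2v_\alpha^2)$, and Minkowski's inequality gives $\mathbb E(\sum_{\mathcal F_0}\check v_{\alpha'})^2\le4V^2/3$. By Cauchy–Schwarz,
$$\mathbb E[1/n_\alpha\mid\mathcal F_0]\le\epsilon^2\big(1+3/(pv_\alpha)\big).$$
Suppose $w_\alpha\ge\varsigma_\alpha$, so that $v_\alpha\le2w_\alpha$. Use the last bound on the event $\alpha\in\mathcal F_0$. On its complement use $n_0\ge1/\epsilon$ and (6). This gives
$$\mathbb Ed_\alpha^2\le\epsilon^2(v_\alpha^2+3v_\alpha/p)+\epsilon v_\alpha^2\,\mathbb P\{\alpha\notin\mathcal F_0\}\le10\epsilon^2w_\alpha(w_\alpha+1/p).$$
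If instead $w_\alpha<\varsigma_\alpha$, then
$$\mathbb Ed_\alpha^2\le\frac{4\bar\varsigma^2}{n_0}\,\mathbb P\{\alpha\in\mathcal F_R\}\le\frac{4\epsilon^3}{p^2}\,\mathbb P\{\alpha\in\mathcal F_R\}.$$
On the beams with $w_\alpha\ge\max\{\varsigma_\alpha,1/p\}$, the expected $\ell_1$ norm of $d$ is thus at most $C\epsilon$. On the other beams, the expected squared $\ell_2$ norm is at most $C\epsilon^2/p$, because $|\mathcal F_R|\le142p/\epsilon$. To finish, use $\|\cdot\|_{(p)}\le\min\{\|\cdot\|_1,\sqrt p\,\|\cdot\|_2\}$. ∎

*The loss.* The projector $P_k$ maximizes $\sum_{\alpha\in\mathcal F_k}c_\alpha(P)\tilde w_\alpha$. By Proposition 3, its loss is at most
$$2\epsilon+2C_1\|d\|_{(p)}+\sum_{\alpha\notin\mathcal F_0}|c_\alpha(P^*)|w_\alpha+\sum_{\alpha\notin\mathcal F_k}|c_\alpha(P_k)|w_\alpha.\tag{7}$$
The second term has mean at most $C\epsilon$ by Proposition 5. Since $P^*$ is deterministic, (6) and (2) bound the mean of the third term by $2C_1\epsilon$.

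Given the past, round $k$ draws $\alpha$ with probability at least $1-\exp(-|c_\alpha(P_k)|/C_1)\ge|c_\alpha(P_k)|/(2C_1)$. The last term of (7) thus has mean at most $2C_1\mathbb E\,w(\mathcal F_{k+1}\setminus\mathcal F_k)$. These sets are disjoint and $\sum_\alpha w_\alpha\le1$, so the average over $k$ is at most $2C_1/R$. Hence $\mathbb E\mathcal L\le C\epsilon$.

*The training length.* Put $\Xi=m\kappa^2/(M\epsilon^2)$ and $\tau_0=\epsilon/p$, so that $\bar\varsigma^2/\tau_0^2=\Xi m/(M\epsilon^{1/2})$. There are at most $C\ell$ thresholds, because $\epsilon^3\ge p/M$. Summing (4), Step 1 takes at most
$$C\Big[\frac\kappa\epsilon+\Xi+\frac{p\ell^2}{m\epsilon}+\ell^3+\Xi\,\ell^2\Big(\frac p{M\epsilon^{3/2}}+\frac m{M\epsilon^{1/2}}\Big)\Big]$$
snapshots. The last term is at most $\Xi\ell^2\big((p/M)^{1/2}+(m/M)^{5/6}\big)\le C\Xi$. Also $\ell^2/\epsilon\le\epsilon^{-2}+\ell^4$.

By (3), Steps 2 and 3 together take at most
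$$C\Big[\Big(1+\frac pm\Big)\frac{n_0}\epsilon+\frac{p^2\bar\varsigma}{m\epsilon^3}\Big]\le C\Big[\frac{1+p/m}{\epsilon^2}+\Xi\frac{m+p}{M\epsilon^{5/2}}+\frac\kappa\epsilon\cdot\frac p{M\epsilon^{9/4}}\Big]\le C\Psi_{\rm cl}$$
snapshots. All these bounds hold for every realization. ∎

### C. Proof of Theorem 3

Put $\delta=5\epsilon\le1/4$, and call $a(k/M)/\sqrt M$, $k\in[M]$, the DFT vectors. We use covariances
$$S=S_0+\frac{\delta M}p\sum_{i\in[p]}f_if_i^H.$$
Here $S_0$ is generated by a measure of mass $1-\delta$. The $f_i$ are random DFT vectors in the top eigenspace of $S_0$, which has dimension at least $p$. A rank-$p$ projector within that eigenspace can contain all the $f_i$, so
$$\mathcal L\ge\delta\Big(1-\frac1p\sum_if_i^H\tilde Pf_i\Big).$$
A scheme therefore fails if $\bar a:=\frac1p\sum_i\mathbb E[f_i^H\tilde Pf_i]\le3/4$.

Let $\mathbb P$ be the law of the observations and of the scheme's internal randomness, given the $f_i$. Let $\mathbb P_{-i}$ be the same law with the $i$th term deleted from $S$. Remove dependent rows of $B_t$, put $\Sigma_0=S_0+\sigma^2I$, and define
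$$\xi_t(f)=\frac{\delta M}pf^HB_t^H(B_t\Sigma_0B_t^H)^{-1}B_tf=\frac{\delta M}p\max_{0\ne z\in\mathrm{range}(B_t^H)}\frac{|z^Hf|^2}{z^H\Sigma_0z}.\tag{8}$$
The covariance under $\mathbb P_{-i}$ dominates $\Sigma_0$. By (G3) and the chain rule, each divergence between $\mathbb P$ and $\mathbb P_{-i}$ is at most the mean of $\sum_t\phi(\xi_t(f_i))$ under its first argument. This holds in closed loop as well.

We shall always have $S_0\succeq I/4$. If $\Pi_t$ projects onto $\mathrm{range}(B_t^H)$, it follows that
$$\xi_t(f)\le\frac{4\delta M}{\kappa m}\|\Pi_tf\|^2,\qquad\sum_{f\text{ DFT}}\|\Pi_tf\|^2\le m.\tag{9}$$

**Proposition 6.** *Let the $f_i$ be independent and uniform on $p$ disjoint groups of $G\ge2$ DFT vectors each. The scheme fails if*
$$\mathcal I:=\frac1p\sum_{i,t}\mathbb E\,\phi(\xi_t(f_i))\le\tfrac17\log G.$$

*Proof.* By independence, the mutual information between $f_i$ and the data does not decrease on conditioning on the other $f_j$. It is therefore at most $\mathbb E\,\mathrm{KL}(\mathbb P\|\mathbb P_{-i})$.

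Define $\bar b$ as $\bar a$, but with each $f_i$ replaced by an independent copy. The groups are orthonormal and $\mathrm{Tr}\,\tilde P=p$, so $\bar b\le1/G$. Data processing and convexity give $\mathrm{kl}(\bar a,\bar b)\le\mathcal I$, where $\mathrm{kl}$ is the binary divergence.

If $\bar a>3/4$, the left side is at least $\mathrm{kl}(3/4,1/G)$. This exceeds $0.13$ for $G=2$ and $\frac34\log G-0.57$ for $G\ge3$. In both cases it exceeds $\frac17\log G$, a contradiction. ∎

For an open-loop scheme, (9) and Markov's inequality give at least $M/2$ DFT vectors with $\mathbb E\sum_t\xi_t(f)\le8\delta T/\kappa$. Call them *weak*. For a fixed scheme, weak vectors satisfy $\xi_t(f)\le8\delta/\kappa$.

*Hidden paths, open loop.* Take $S_0=(1-\delta)I$ and groups of $G=\lfloor M/(2p)\rfloor$ weak vectors, so that $\log G\ge c\ell$. By (9),
$$\mathcal I\le\frac{8\delta T}\kappa\min\Big\{1,\frac{4\delta M}{\kappa m}\Big\}.$$
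Proposition 6 forces $T\ge c\kappa\ell/\epsilon$ and $T\ge cm\kappa^2\ell/(M\epsilon^2)$. For a fixed scheme we also have $\mathcal I\le64\delta^2T/\kappa^2$, which forces $T\ge c\kappa^2\ell/\epsilon^2$.

*Hidden paths, closed loop.* Keep $S_0=(1-\delta)I$, and draw the $f_i$ independently and uniformly from all DFT vectors. Under $\mathbb P_{-i}$, the projections and the output are independent of $f_i$. Hence $f_i^H\tilde Pf_i$ has mean $p/M\le1/4$ under that law, and (9) gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_{-i}\|\mathbb P)\le\frac{4\delta T}\kappa\min\Big\{1,\frac{4\delta M}{\kappa m}\Big\}.$$
If the right side is at most $1/2$, Pinsker's inequality gives $\bar a\le1/4+1/2$. Thus $T\ge c\kappa/\epsilon$ and $T\ge cm\kappa^2/(M\epsilon^2)$.

*Nearly equal paths.* Take $G=2$ and
$$S_0=\frac14I+\Big(\frac34-\delta\Big)\frac M{|\mathcal K|}\sum_{f\in\mathcal K}ff^H,\tag{10}$$
where $\mathcal K$ is the union of the groups. Then $\frac M{4p}\sum_{\mathcal K}ff^H\preceq\Sigma_0$. By (8), $\xi_t(f)\le4\delta$ on $\mathcal K$, and $\sum_{\mathcal K}\xi_t(f)\le4\delta m$. Every scheme therefore has $\mathcal I\le16\delta^2T\min\{1,m/p\}$, and needs $T\ge c(1+p/m)/\epsilon^2$. In open loop we may choose $\mathcal K$ weak. Then $\mathcal I\le32\delta^2T/\kappa$, so $T\ge c\kappa/\epsilon^2$. This completes (i) and (ii).

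*Coprime and nested arrays.* For $r,s\in[n]$, let $\theta_{rs}=r/q_1+s/q_2$ in the coprime case and $\theta_{rs}=r/q^2+s/q$ in the nested case. These give $n^2\ge2p$ distinct DFT vectors. Use (10) with this set as $\mathcal K$, and with any $p$ disjoint pairs in it as groups. In the nested case, move the origin to antenna $q-1$, which changes each steering vector only by a phase.

Let $z$ be supported on the array, and put $F_{rs}=z^Ha(\theta_{rs})$. We claim that
$$F_{rs}=x_r+x'_s+E_{rs},\qquad\sum_s|E_{rs}|^2\le4\pi^2n\|z\|^2\quad\text{for each }r.$$
In the coprime case each antenna response depends on only one of $r,s$, so $E=0$. In the nested case the positive multiples of $q$ contribute $x_r$. The other antennas contribute $x'_s=\sum_{-q<k\le0}\bar z_ke(ks/q)$ and
$$E_{rs}=\sum_{-q<k\le0}\bar z_ke(ks/q)\big(e(kr/q^2)-1\big).$$
Parseval's identity over $s\in[q]$ gives $\sum_s|E_{rs}|^2\le q(2\pi n/q)^2\|z\|^2$, which proves the claim.

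The orthogonal projector onto arrays of the form $(x_r+x'_s)$ has constant diagonal $(2n-1)/n^2$. Hence $|x_r+x'_s|^2\le\frac2n\|F-E\|_F^2$, and
$$|F_{rs}|^2\le Cn\big(n^{-2}\|F\|_F^2+\|z\|^2\big)\le Cn\,z^HS_0z.$$
By (8), $\xi_t\le C\delta n/p$ on $\mathcal K$. Thus $\mathcal I\le C\delta^2T/p$, and Proposition 6 proves (iii). ∎

## Appendix C: Proofs of the Propositions

### A. Proof of Proposition 2

*Antenna count.* Since $q\le\sqrt{\lambda L/J}$, each side of level $L$ uses at most $1.05\sqrt{3J}(q+1)\le1.82\sqrt{\lambda L}+C$ points $d+\rho N$. The two sides coincide at level $M$. Also $L_1\le10^{-4}M+2$ and $\sum_{s\ge1}\sqrt{L_s}\le3.5\sqrt{L_1}$. Including the final corners, there are at most $1.95\sqrt{\lambda M}+C\log M\le2\sqrt{\lambda M}$ points for large $M$. Each point yields one antenna if $\lambda=1$. If $\lambda\ge2$, it yields at most two, and $4\sqrt{\lambda M}\le m$.

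*(i)* Let $\psi(n)=\sum_du(d+n)u(d)$, which vanishes for $|n|\ge2N$. The periodization of $u$ is $1_D$. For $|n|\le(J-1)N$, the Singer property therefore gives
$$\sum_{|j|\le J}\psi(n-jN)=\sum_{d\in[N]}1_D(d)1_D(d+n)=1+q\,1_{\{N\mid n\}}.$$
Put $\Lambda(x)=(1-|x|)_+$. Two points with difference $n$ are folded onto antennas with difference $k$ for a fraction $\Lambda(n/\lambda-k)$ of the shifts $r$. If $|k|\le(1-\beta)L$, every contributing $n$ satisfies
$$|n|<\lambda(|k|+1)\le(1-4/J)\lambda L\le(J-1)N.$$
Since $\sum_n\Lambda(n/\lambda-k)=\lambda$, we obtain
$$\omega_k=1+\frac q\lambda\sum_{|j|<J}\Lambda(jN/\lambda-k).$$
Now sum over $k$, using $\sum_k\Lambda(x-k)=1$.

*(ii)* Let $D_j=\sum_{d\in D\cap[N]}e(-jd/N)$. Then $D_0=q+1$, and the Singer property gives $|D_j|=\sqrt q$ for $0<j<N$. Moreover, $\hat u(\theta)=N^{-1}\sum_{j\in[N]}D_j\hat\chi(\theta-j/N)$. Applying Cauchy–Schwarz and Parseval to the two factors of $\hat\chi$,
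$$\sum_j|\hat\chi(\theta-j/N)|\le b^{-1}\sqrt{N^2\cdot Nb}\le\sqrt{20}\,N.$$
Hence $|\hat u|^2\le\Phi+40q$, where $\Phi=2(q+1)^2|\hat\chi|^2/N^2$. Since $\|\chi\|_2^2\le N$ and $(q+1)^2\le2N$, we have $\int_0^1\Phi\le4$.

The function $x\mapsto e(\theta x/\lambda-\theta\lfloor x/\lambda\rfloor)$ on $\mathbb Z$ is unimodular and $\lambda$-periodic. Its Fourier expansion gives
$$e(-\theta\lfloor x/\lambda\rfloor)=\sum_{j\in[\lambda]}g_j(\theta)\,e(-x(\theta+j)/\lambda),\qquad\sum_j|g_j(\theta)|^2=1.$$
Insert this, with $x=d+\rho N+r$, into the beam pattern $A_r(\theta)=\lambda^{-1/2}\sum_du(d)e(-\pi(d)\theta)$. Averaging over $r$ cancels the cross terms:
$$\frac1\lambda\sum_r|A_r(\theta)|^2=\frac1\lambda\sum_j|g_j(\theta)|^2\Big|\hat u\Big(\frac{\theta+j}\lambda\Big)\Big|^2\le\Phi_\lambda(\theta)+\frac{40q}\lambda .$$
Here $\Phi_\lambda(\theta)=\lambda^{-1}\sum_j\Phi((\theta+j)/\lambda)$ is 1-periodic with integral at most 4. Finally, $\mathbb E|X^\pm_{\rho,r}|^2$ is the convolution of $|A_r|^2$ with the measure $\gamma+\sigma^2d\theta$. The claim follows with $v_1=\Phi_\lambda*\gamma$. ∎

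### B. Proof of Proposition 3

For an input of unit power per antenna, Parseval's identity gives $\sum_j\mathbb E|Y^\pm_A(j)|^2\le2L^2$. The twelve choices of $r$ and $(A,A')$ thus carry total power at most $96L^2\mu_L^2=0.4(L/M)^{3/4}$ at level $L$. The sum over levels is at most $0.4/(1-2^{-3/4})<1$. Applying this to the signal and to the noise proves the first two bounds.

Next, $\varsigma_\alpha\le4L\mu_L^2\sigma^2\le\nu L^{-1/4}M^{-3/4}$. Level $L$ has at most $24L$ beams and $L\ge\epsilon M$, so the other two bounds follow.

Write $S=\mathcal T_M(g)$. The three signed rectangles $A\times A'$ cover the set $\{(i,i')\in[L]^2:\min(i,i')<b\}$ exactly once. This set has $b$ points on each diagonal $|k|\le L-b$. The identity $Y\bar Y'=\frac14\sum_r\mathrm i^r|Y+\mathrm i^rY'|^2$ and Fourier inversion therefore give $h^L_k(w)=g_{M-L+k}$ for these $k$.

By Proposition 1, $M\mathcal A(w)$ equals $S$ outside the final corners. An $n\times n$ block of $S=\int aa^Hd\gamma$ has nuclear norm at most $n$. The two corners thus contribute at most $L_{s_*}<\epsilon M$.

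Lastly, $\mathcal T_L(h^L(x))$ is a submatrix of a sum of twelve circulants of size $2L$. Their eigenvalues have moduli
$$\frac{|x_\alpha|}{4b\mu_L^2}\le CM(L/M)^{1/4}|x_\alpha|.$$
Summing over levels in Proposition 1 gives $\|\mathcal A(x)\|_{(p)}\le C_1\|x\|_{(p)}$. Choosing the signs of the $x_\alpha$ to match those of the $c_\alpha(P)$ proves (2). ∎
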